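# A short proof of the finite-sample bound for Bellman-residual minimization based fitted policy iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Antos, Szepesvári and Munos bounded the performance loss of fitted policy iteration when every policy is evaluated by minimizing a modified Bellman-residual on one $\beta$-mixing trajectory. We give a short, elementary proof of their theorem. The key observation is that the loss is an exact average, over two thresholds, of losses that depend on the candidate functions only through finitely many comparisons. The thresholded losses can be counted by Sauer's lemma, and the exponent of the count is the effective dimension in the theorem. No covering numbers are needed. We recover the weighted-norm bound with its original constants, on a single event for all numbers of iterations. We also prove the supremum-norm bound, after restoring a factor that is missing from the original statement and that we show to be necessary.

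**Key words** Reinforcement learning, policy iteration, Bellman-residual minimization, off-policy learning, Sauer's lemma, finite-sample bounds

## 1 Introduction

A controller must often be designed from a log that was recorded while some other controller was in charge. The learner then has one dependent trajectory, which it must reuse for every policy it examines. Antos, Szepesvári and Munos (2008), henceforth ASM, proved a finite-sample guarantee for fitted policy iteration in this situation (their Theorem 4; we use the numbering of their manuscript). It allows a continuous state space and any bounded function set of finite VC-crossing dimension.

Most of their proof is spent on showing that the empirical loss is uniformly close to its mean. The obstacle is that the regression target evaluates one function at the action that maximizes another, so it is discontinuous in the second function. ASM regard such targets as regression trees. They extend a covering bound of Nobel (1996), cover the family of greedy partitions, and bound the resulting covering numbers by the theorem of Haussler (1995). They then feed the result into a blocked version of Pollard's inequality (Yu, 1994; Meir, 2000) and tune the block length in a further lemma.

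In this paper we replace that chain by one identity. The loss is a difference of two squares with a common target, and

$$(p-c)^2-(p'-c)^2=\int 2(u-c)\big(\mathbb I_{\{p>u\}}-\mathbb I_{\{p'>u\}}\big)\,du. \tag{1}$$

On the right, $p$ and $p'$ occur only inside indicators. The target $c$ occurs linearly, so the function value inside it can be written as an average of indicators too. The greedy action is already determined by comparisons. Hence, once the thresholds are fixed, only polynomially many loss vectors are possible on a sample, and a union bound suffices. Dependence is handled by splitting time into residue classes, and the errors are propagated by the triangle inequality. Sauer's lemma is the only result of learning theory that we quote, and no lemma of ASM is assumed.

We obtain the weighted-norm bound of ASM in a slightly stronger form. Their theorem ends with a supremum-norm variant, which is false as printed: its concentrability coefficient lacks a factor equal to the number of actions. We prove the variant with this factor and give a counterexample without it.

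The paper is organized as follows. Section 2 fixes the notation. Section 3 recalls the algorithm and derives two properties of its loss. Section 4 states the theorem and proves it in three parts: the error of one fit (Section 4.1), the propagation of errors (Section 4.2), and their combination (Section 4.3). Section 5 discusses earlier work and Section 6 concludes. The Appendix contains the proofs of two auxiliary lemmas and the counterexample.

## 2 Definitions

We consider a discounted Markovian Decision Problem (MDP) with state space $\mathcal X$, actions $\mathcal A=\{a_1,\dots,a_L\}$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Our three assumptions are those of ASM.

**Assumption 1 (MDP Regularity)** *$\mathcal X$ is a compact subset of a Euclidean space. The random rewards lie in $[-\hat R_{\max},\hat R_{\max}]$, and $\|r\|_\infty\le R_{\max}\le\hat R_{\max}$.*

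A *policy* is a measurable map $\pi:\mathcal X\to\mathcal A$. For bounded measurable $Q:\mathcal X\times\mathcal A\to\mathbb R$ put

$$(P^\pi Q)(x,a)=\int Q(y,\pi(y))\,P(dy|x,a),\qquad T^\pi Q=r+\gamma P^\pi Q.$$

The action-value function $Q^\pi=\sum_{m\ge0}(\gamma P^\pi)^m r$ is the fixed point of $T^\pi$. We write $\pi^*$ for an optimal policy (see Bertsekas and Shreve, 1978), so that $Q^*=Q^{\pi^*}\ge Q^\pi$ for all $\pi$. The *greedy* policy $\hat\pi(\cdot;Q)$ selects at $x$ a maximizer of $Q(x,\cdot)$. Ties are resolved by a fixed rule applied to the set of maximizers, such as taking the smallest index.

A distribution $\nu$ on $\mathcal X$ is extended to $\mathcal X\times\mathcal A$ by drawing the action uniformly. Thus

$$\|Q\|_\nu^2=\frac1L\sum_{j=1}^L\int Q(x,a_j)^2\,\nu(dx).$$

For a set $\mathcal F$ of real functions on $\mathcal X$, we identify $f=(f_1,\dots,f_L)\in\mathcal F^L$ with the function $f(x,a_j)=f_j(x)$. We let $\Pi=\{\hat\pi(\cdot;g):g\in\mathcal F^L\}$. Finally, $a\vee b=\max(a,b)$ and $\log^+a=0\vee\log a$.

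Like ASM, we assume that the minimizers in the algorithm exist and that the function classes are permissible (Pollard, 1984, Appendix C), so that the suprema below are measurable.

## 3 Algorithm

The data are the transitions $Z_t=(X_t,A_t,R_t,X_{t+1})$, $1\le t\le N$, of one trajectory of a stationary stochastic policy $\pi_b$. The states form a stationary process with marginal $\nu$, and $\pi_b$ gives every action positive probability. We denote the common law of the $Z_t$ by $\mu$.

Let $\Theta=\mathcal F^L\times\mathcal F^L\times\Pi$ and $w(x,a)=1/(L\pi_b(a|x))$. The loss of $\theta=(f,h,\pi)\in\Theta$ on a transition $z=(x,a,\hat r,y)$ is

$$\ell_\theta(z)=w(x,a)\Big[(f(x,a)-c)^2-(h(x,a)-c)^2\Big],\qquad c=\hat r+\gamma f(y,\pi(y)).$$

Starting from $Q_{-1}\in\mathcal F^L$, the algorithm of ASM computes, for $k=0,1,\dots$,

$$\pi_k=\hat\pi(\cdot;Q_{k-1}),\qquad Q_k\in\operatorname*{argmin}_{f\in\mathcal F^L}\hat J(f;\pi_k),\qquad\text{where}\quad \hat J(f;\pi)=\sup_{h\in\mathcal F^L}\frac1N\sum_{t=1}^N\ell_{f,h,\pi}(Z_t). \tag{2}$$

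The terms $c^2$ cancel, so the loss is affine in the target $c$. ASM introduced $h$ in order to obtain the following consequence.

**Lemma 1 (Unbiasedness)** *For $\theta=(f,h,\pi)\in\Theta$, the mean $\mu\ell_\theta=\mathbb E[\ell_\theta(Z_t)]$ equals $\|f-T^\pi f\|_\nu^2-\|h-T^\pi f\|_\nu^2$.*

*Proof* Since the loss is affine in $c$, conditioning on $(X_t,A_t)$ replaces $c$ by its conditional mean $(T^\pi f)(X_t,A_t)$. The weight $w$ then turns the average over $A_t\sim\pi_b(\cdot|X_t)$ into the uniform average. □

Our proof rests on a second consequence. Suppose that the functions in $\mathcal F$ are bounded in absolute value by $Q_{\max}>0$. For $u,u'\in[-Q_{\max},Q_{\max}]$ define the *thresholded loss*

$$\ell^{u,u'}_\theta(z)=4Q_{\max}\,w(x,a)\,\big(\mathbb I_{\{f(x,a)>u\}}-\mathbb I_{\{h(x,a)>u\}}\big)\Big(u-\hat r-\gamma Q_{\max}\big(2\,\mathbb I_{\{f(y,\pi(y))>u'\}}-1\big)\Big). \tag{3}$$

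**Lemma 2 (Threshold Representation)** *If $U,U'$ are independent and uniform on $[-Q_{\max},Q_{\max}]$, then $\ell_\theta(z)=\mathbb E\big[\ell_\theta^{U,U'}(z)\big]$ for all $\theta$ and $z$.*

*Proof* If $|p|\le Q_{\max}$, then $Q_{\max}(2\,\mathbb I_{\{p>U'\}}-1)$ has mean $p$. Averaging over $U'$ therefore turns the last factor of (3) into $u-c$. As $U$ has density $1/(2Q_{\max})$, averaging over $U$ gives $w(x,a)$ times the right side of (1), with $p=f(x,a)$ and $p'=h(x,a)$. Identity (1) holds because both sides equal $\int_{p'}^{p}2(u-c)\,du$. □

## 4 Main Result

We first recall the quantities that enter the bound.

**Definition 1 ($\beta$-mixing)** *The mixing coefficients of $\{X_t\}$ are*

$$\beta_m=\sup_{t\ge1}\mathbb E\Big[\sup_{H\in\sigma(X_{t+m},X_{t+m+1},\dots)}\big|\mathbb P(H|X_1,\dots,X_t)-\mathbb P(H)\big|\Big].$$

**Assumption 2 (Sample Path Properties)** *The trajectory is generated by $\pi_b$, and $\pi_{b0}=\inf_{x,a}\pi_b(a|x)>0$. The process $\{X_t\}$ is strictly stationary with marginal $\nu$. There are $\overline\beta,b,\kappa>0$ with $\beta_m\le\overline\beta\exp(-bm^\kappa)$ for all $m$.*

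**Definition 2 (Concentrability)** *For a distribution $\rho$ on $\mathcal X$, let $c_{\rho,\nu}(m)\in[1,\infty]$ be the least constant such that $\rho P^{\pi_1}\cdots P^{\pi_m}\le c_{\rho,\nu}(m)\,\nu$, as measures on $\mathcal X\times\mathcal A$, for all policies $\pi_1,\dots,\pi_m$. Put*

$$C_{\rho,\nu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c_{\rho,\nu}(m).$$

*Let $C_\nu\in[1,\infty]$ be the least constant such that $P(\cdot|x,a)\le C_\nu\,\nu$, as measures on $\mathcal X$, for all $(x,a)$.*

**Definition 3 (Capacity)** *The pseudo-dimension $V_{\mathcal F^+}$ is the VC-dimension of the subgraphs $\{(x,u):f(x)>u\}$, $f\in\mathcal F$. The VC-crossing dimension $V_{\mathcal F^\times}$ is the VC-dimension of the sets $\{x:f(x)\ge f'(x)\}$, $f,f'\in\mathcal F$.*

**Assumption 3 (Function Set)** *The functions in $\mathcal F$ are bounded in absolute value by $Q_{\max}$, where $0<Q_{\max}\le R_{\max}/(1-\gamma)$. Further, $V_{\mathcal F^\times}<\infty$.*

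It follows that $V_{\mathcal F^+}\le V_{\mathcal F^\times}$ is finite too. Indeed, suppose the subgraphs shatter the points $(x_i,u_i)$. If $f$ picks out a subset of them and $f'$ its complement, then $\{f\ge f'\}$ picks out the corresponding subset of the $x_i$.

**Definition 4 (Inherent Bellman-errors)** *The total inherent Bellman-error is $E(\mathcal F^L)=(E_\infty^2+E_1^2)^{1/2}$, where*

$$E_\infty=\sup_{\pi\in\Pi}\,\inf_{f\in\mathcal F^L}\|f-T^\pi f\|_\nu,\qquad E_1=\sup_{\pi\in\Pi}\,\sup_{f\in\mathcal F^L}\,\inf_{h\in\mathcal F^L}\|h-T^\pi f\|_\nu .$$

**Theorem 3 (Finite-sample Error Bounds)** *Let Assumptions 1–3 hold, and let $N\ge1$ and $0<\delta\le1$. Put*

$$V=3LV_{\mathcal F^+}+L(L-1)V_{\mathcal F^\times},\qquad \tilde R_{\max}=(1+\gamma)Q_{\max}+\hat R_{\max},\qquad C_2=\frac12\Big(\frac{L\pi_{b0}}{32\tilde R_{\max}^2}\Big)^2,$$

$$\Lambda=\frac V2\log N+\log\frac e\delta+\log^+\overline\beta,\qquad \eta=\left(\frac{\Lambda\,(\Lambda/b\vee1)^{1/\kappa}}{C_2N}\right)^{1/4}.$$

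*With probability at least $1-\delta$, the policies of algorithm (2) satisfy, for all $K\ge1$ and all distributions $\rho$ on $\mathcal X$,*

$$\|Q^*-Q^{\pi_K}\|_\rho\le\frac{2\gamma}{(1-\gamma)^2}\Big(C_{\rho,\nu}^{1/2}\big(E(\mathcal F^L)+\eta\big)+(1-\gamma)\gamma^KR_{\max}\Big), \tag{4}$$

$$\|Q^*-Q^{\pi_K}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\Big((LC_\nu)^{1/2}\big(E(\mathcal F^L)+\eta\big)+(1-\gamma)\gamma^KR_{\max}\Big). \tag{5}$$

Let us compare this with Theorem 4 of ASM, which has the same $V$ and $C_2$. Their bound (18) is (4) with two replacements. The factor $(1-\gamma)\gamma^K$ becomes $\gamma^{K/2}$, and $\Lambda$ becomes

$$\Lambda_N(\delta/K)=\frac V2\log N+\log\frac{eK}\delta+\log^+\big(C_1C_2^{V/2}\vee\overline\beta\big)$$

for an explicit constant $C_1>0$. Both replacements can only increase the right side, whatever the value of $C_1$. Thus (4) implies their bound for all values of the parameters.

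In the supremum-norm bound ASM have $C_\nu$ where (5) has $LC_\nu$. They rely on the inequality $C_{\rho,\nu}\le C_\nu$, which compares a density on state-action pairs with a density on states. However, a deterministic action has density $L$ with respect to a uniform one. If $C_\nu$ is measured on state-action pairs, as $C_{\rho,\nu}$ is, then it becomes $LC_\nu$ and (5) gives their claim. Under the literal definition, a factor of order $L$ is unavoidable.

**Proposition 4** *For each $L\ge2$ there is an instance satisfying Assumptions 1–3, with $C_\nu=1$, that has the following property. If any constant $C<L/32$ is used in the role of $C_\nu$ in the supremum-norm bound of ASM, then for suitable $K$ and $N$ that bound fails with probability one.*

The example is given in the Appendix. It plays no part in the proof of Theorem 3, to which we now turn.

### 4.1 Bounds on the Error of the Fitting Procedure

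We shall use the following classical fact.

**Proposition 5 (Sauer, 1972)** *A set system of VC-dimension at most $d$ has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ distinct traces on any $n$ points.*

Let $B=4Q_{\max}\tilde R_{\max}/(L\pi_{b0})$. The next lemma is the whole of our capacity analysis.

**Lemma 6 (Counting)** *Fix $u,u'\in[-Q_{\max},Q_{\max}]$ and transitions $z_1,\dots,z_n$. As $\theta$ ranges over $\Theta$, the vector $(\ell^{u,u'}_\theta(z_i))_{i\le n}$ takes at most $(n+1)^V$ values, all in $[-B,B]^n$.*

*Proof* The bound $B$ is immediate from (3). Write $z_i=(x_i,a^{(i)},\hat r_i,y_i)$ and $\theta=(f,h,\hat\pi(\cdot;g))$. The vector is determined by the traces of

- the $2L$ sets $\{f_j>u\}$ and $\{h_j>u\}$ on $x_1,\dots,x_n$;
- the $L$ sets $\{f_j>u'\}$ on $y_1,\dots,y_n$;
- the $L(L-1)$ sets $\{g_j\ge g_k\}$, $j\ne k$, on $y_1,\dots,y_n$, since these fix the greedy actions.

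The level sets of $\mathcal F$ at a fixed height $u$ have VC-dimension at most $V_{\mathcal F^+}$: if they shatter some points $x_i$, the subgraphs shatter the points $(x_i,u)$. By Proposition 5, each of the first $3L$ sets has at most $(n+1)^{V_{\mathcal F^+}}$ possible traces, and each of the others at most $(n+1)^{V_{\mathcal F^\times}}$. The product is $(n+1)^V$. □

For a finite sequence of transitions define

$$D(z_1,\dots,z_n)=\sup_{\theta\in\Theta}\Big|\sum_{i=1}^n\big(\ell_\theta(z_i)-\mu\ell_\theta\big)\Big|.$$

The next lemma turns the count into a tail bound for independent transitions. The one after it says that widely spaced transitions are nearly independent. Both have short proofs, given in full in the Appendix.

**Lemma 7** *If $W_1,\dots,W_n$ are independent with law $\mu$, then for every $s>0$,*

$$\mathbb P\Big(D(W_1,\dots,W_n)>B\sqrt{8ns}\Big)\le2(2n+1)^Ve^{-s}.$$

**Lemma 8** *For $q\ge2$, the law of $(Z_t,Z_{t+q},\dots,Z_{t+(n-1)q})$ and the product law $\mu^{\otimes n}$ differ by at most $(n-1)\beta_{q-1}$ on every event.*

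We can now bound the error of all the fits at once.

**Lemma 9** *With probability at least $1-\delta$, for every $\pi\in\Pi$ and every minimizer $\hat f$ of $\hat J(\cdot;\pi)$ over $\mathcal F^L$,*

$$\|\hat f-T^\pi\hat f\|_\nu^2\le E^2(\mathcal F^L)+\eta^2 .$$

*Proof* Let $\Delta=D(Z_1,\dots,Z_N)/N$. By Lemma 1, $\hat J(f;\pi)$ is within $\Delta$ of

$$J(f;\pi)=\|f-T^\pi f\|_\nu^2-\inf_{h\in\mathcal F^L}\|h-T^\pi f\|_\nu^2 .$$

Hence, for every $f\in\mathcal F^L$,

$$\|\hat f-T^\pi\hat f\|_\nu^2-E_1^2\le J(\hat f;\pi)\le J(f;\pi)+2\Delta\le\|f-T^\pi f\|_\nu^2+2\Delta .$$

Taking the infimum over $f$ gives $\|\hat f-T^\pi\hat f\|_\nu^2\le E^2(\mathcal F^L)+2\Delta$. It remains to show that $2\Delta\le\eta^2$ with probability at least $1-\delta$.

Since $\hat R_{\max}\ge R_{\max}\ge(1-\gamma)Q_{\max}$, we have $2Q_{\max}\le\tilde R_{\max}$, and therefore $512B^2\le1/C_2$. With $\tau=(\Lambda/b\vee1)^{1/\kappa}$, it thus suffices to establish

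$$\Delta\le B\sqrt{120\,\Lambda\tau/N}. \tag{6}$$

This always holds if $N=1$, because $\Delta\le2B$ and $\Lambda,\tau\ge1$. It also holds if $\mathcal F$ has one element, because the loss then vanishes. So let $N\ge2$ and $|\mathcal F|\ge2$. Then $V_{\mathcal F^+}\ge1$ and $V\ge3$.

Put $q=\lceil\tau\rceil+1$, so that $2\le q\le3\tau$ and $\beta_{q-1}\le\overline\beta e^{-\Lambda}$. Split $\{1,\dots,N\}$ into its nonempty residue classes modulo $q$. There are at most $\min(q,N)$ of them. Their sizes $n_j$ sum to $N$ and satisfy $2n_j+1\le N+2\le N^2$. Let $D_j$ be the value of $D$ on the transitions of class $j$.

Apply Lemmas 7 and 8 to each class, with $s=5\Lambda$. The probability that $D_j>B\sqrt{40n_j\Lambda}$ for some $j$ is at most

$$2N^{2V+1}e^{-5\Lambda}+N\overline\beta e^{-\Lambda}\le\frac{2\delta}{e^5}+\frac\delta e<\delta,$$

where we used $e^{-\Lambda}=N^{-V/2}\delta/(e(\overline\beta\vee1))$ and $V\ge2$. Outside this event, the Cauchy–Schwarz inequality gives

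$$N\Delta\le\sum_jD_j\le B\sqrt{40\Lambda}\sum_j\sqrt{n_j}\le B\sqrt{40\Lambda qN}.$$

Since $q\le3\tau$, this proves (6). □

### 4.2 Propagation of Errors

This part is deterministic, and one argument serves both norms. Call an operator an *$m$-step kernel* if it is a product of $m$ operators of the form $P^\pi$, possibly with different policies.

**Lemma 10** *Let $Q_0,\dots,Q_{K-1}$ be bounded and measurable, let $\pi_0$ be any policy, and let $\pi_{k+1}$ be greedy with respect to $Q_k$. Suppose that $\varepsilon_k=Q_k-T^{\pi_k}Q_k$ satisfies $\|\varepsilon_k\|_\nu\le\varepsilon$ for $0\le k<K$. Then*

$$\|Q^*-Q^{\pi_K}\|_\rho\le\frac{2\gamma}{(1-\gamma)^2}\,C_{\rho,\nu}^{1/2}\,\varepsilon+\frac{2\gamma^{K+1}}{1-\gamma}R_{\max}.$$

*The same bound holds for $\|Q^*-Q^{\pi_K}\|_\infty$ with $LC_\nu$ in place of $C_{\rho,\nu}$.*

*Proof* For any $\pi$ and bounded $Q$, iterating $Q^\pi-Q=(T^\pi Q-Q)+\gamma P^\pi(Q^\pi-Q)$ gives

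$$Q^\pi=Q+\sum_{m\ge0}(\gamma P^\pi)^m(T^\pi Q-Q)=T^\pi Q+\sum_{m\ge1}(\gamma P^\pi)^m(T^\pi Q-Q).$$

Take $Q=Q_k$, and use the first form for $\pi_k$ and the second for $\pi_{k+1}$. By greediness, $T^{\pi_{k+1}}Q_k$ dominates both $T^{\pi^*}Q_k$ and $T^{\pi_k}Q_k=Q_k-\varepsilon_k$. Hence

$$Q_k=Q^{\pi_k}+\sum_{m\ge0}(\gamma P^{\pi_k})^m\varepsilon_k,\qquad Q^{\pi_{k+1}}\ge T^{\pi^*}Q_k-\sum_{m\ge1}(\gamma P^{\pi_{k+1}})^m\varepsilon_k .$$

Put $d_k=Q^*-Q^{\pi_k}$. Since $Q^*-T^{\pi^*}Q_k=\gamma P^{\pi^*}(Q^*-Q_k)$, these two relations yield

$$d_{k+1}\le\gamma P^{\pi^*}d_k+\sum_{m\ge1}\gamma^m\Big[(P^{\pi_{k+1}})^m-P^{\pi^*}(P^{\pi_k})^{m-1}\Big]\varepsilon_k . \tag{7}$$

The first reward does not depend on the policy, so $d_0\le2\gamma R_{\max}/(1-\gamma)$. Unrolling (7), we get

$$0\le d_K\le\frac{2\gamma^{K+1}}{1-\gamma}R_{\max}+\sum_{k=0}^{K-1}\ \sum_{m\ge K-k}\gamma^m\,(G_{k,m}-G'_{k,m})\,\varepsilon_k, \tag{8}$$

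where $G_{k,m}$ and $G'_{k,m}$ are $m$-step kernels. Each $m$ occurs for at most $m$ values of $k$.

For an $m$-step kernel $G$, Jensen's inequality gives $(G\varepsilon_k)^2\le G(\varepsilon_k^2)$, so $\|G\varepsilon_k\|_\rho\le c_{\rho,\nu}(m)^{1/2}\varepsilon$. By the triangle and Cauchy–Schwarz inequalities, the double sum in (8) has $\rho$-norm at most

$$2\varepsilon\sum_{m\ge1}m\gamma^mc_{\rho,\nu}(m)^{1/2}\le2\varepsilon\Big(\sum_{m\ge1}m\gamma^m\Big)^{1/2}\Big(\sum_{m\ge1}m\gamma^mc_{\rho,\nu}(m)\Big)^{1/2}=\frac{2\gamma}{(1-\gamma)^2}C_{\rho,\nu}^{1/2}\varepsilon .$$

For the supremum norm, note that for every $\pi$,

$$P^\pi(\varepsilon_k^2)\le C_\nu\int\sum_{j=1}^L\varepsilon_k(y,a_j)^2\,\nu(dy)\le LC_\nu\varepsilon^2$$

everywhere. Thus $\|G\varepsilon_k\|_\infty\le(LC_\nu)^{1/2}\varepsilon$ for every $m$-step kernel with $m\ge1$, and the same summation applies. □

### 4.3 Proof of the Main Result

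*Proof of Theorem 3* Every $\pi_k$ belongs to $\Pi$. So on the event of Lemma 9, we have $\|Q_k-T^{\pi_k}Q_k\|_\nu\le E(\mathcal F^L)+\eta$ for all $k\ge0$. Lemma 10 with $\varepsilon=E(\mathcal F^L)+\eta$ gives (4) and (5). □

## 5 Related Work

The algorithm, the theorem and the division of the proof into fitting and propagation are due to ASM. So are Lemma 1, the reduction to a uniform deviation at the start of Lemma 9, and the idea of describing greedy policies by pairwise comparisons. Our Lemmas 2 and 6 replace their covering analysis, which consists of their Proposition 7, Lemmas 8 and 9, Proposition 10 and much of the proof of their Lemma 11. Our Lemmas 7 and 8 replace their Lemmas 5, 6 and 14, together with Pollard's inequality. Their deviation bound is already uniform over greedy policies, so the removal of the $\log K$ term is only an observation.

The later analyses of this loss that we know of concern different settings. Chen and Jiang (2019) give a streamlined argument with a faster rate, for finite function sets and independent data. Duan et al. (2021) use Rademacher complexities, for independent finite-horizon data and with unspecified constants. Both treat the Bellman optimality operator. Its target $\max_af(y,a)$ is Lipschitz in $f$, so the discontinuity described in the introduction does not arise. Farahmand et al. (2016) study regularized policy iteration with fresh independent samples in each iteration. Jiao et al. (2025) allow dependent data and specialize to convolutional ReLU networks. Recent work on dependent data by Haußmann et al. (2026) and Lin et al. (2026) concerns fitted Q-iteration. We know of no earlier proof of the theorem in its full generality other than the original one.

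Our ingredients have precedents. Identity (1) is the mixture representation of the squared error known in forecast evaluation (Schervish, 1989; Ehm et al., 2016). Writing functions as averages of level-set indicators is classical for VC-major classes (Dudley, 1987). The closest work in method is that of Baraud (2016), who bounds empirical processes by applying Sauer's lemma one level at a time, without using the entropy of the class. What we add is the two-threshold representation (3), which makes this idea apply to the Bellman loss with a data-dependent policy and produces exactly the exponent $V$.

The symmetrization in Lemma 7 goes back to Vapnik and Chervonenkis (1971). Comparing spaced subsequences of a $\beta$-mixing process with independent samples is also standard (Nobel and Dembo, 1993; Karandikar and Vidyasagar, 2002; Barrera and Gobet, 2021). Recursion (7) is due to Munos (2003), and grouping operator products by their length follows Scherrer et al. (2012).

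## 6 Conclusions and Future Work

The cancellation that makes the modified Bellman-residual unbiased also makes it an average of losses that can be counted. This reduces the theorem of ASM, with its constants, to Sauer's lemma and a few elementary inequalities.

Our argument makes no use of the variance of the loss, and it leaves the rate $N^{-1/4}$ unchanged. It would be interesting to know whether a localized version of (3) gives faster rates with an equally short proof. Infinite action sets would need a further idea, since Lemma 6 compares all pairs of actions.

## Appendix

### A.1 Proofs of the Auxiliary Lemmata

*Proof of Lemma 7.* Take $W_1',\dots,W_n'$ with law $\mu$, uniform signs $\sigma_1,\dots,\sigma_n$, and $U,U'$ as in Lemma 2, all independent of each other and of the $W_i$. Put

$$\xi_{\theta,i}=\ell_\theta^{U,U'}(W_i)-\ell_\theta^{U,U'}(W_i').$$

By Lemma 2, $\ell_\theta(W_i)-\mu\ell_\theta=\mathbb E[\xi_{\theta,i}\,|\,W_1,\dots,W_n]$. Write $D=D(W_1,\dots,W_n)$. For $\lambda>0$, Jensen's inequality gives

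$$\mathbb E\,e^{\lambda D}\le\mathbb E\sup_\theta e^{\lambda|\sum_i\xi_{\theta,i}|}=\mathbb E\sup_\theta e^{\lambda|\sum_i\sigma_i\xi_{\theta,i}|}.$$

The equality holds because exchanging $W_i$ and $W_i'$ preserves the joint law and changes the sign of $\xi_{\theta,i}$ for all $\theta$.

Now condition on everything except the signs. By Lemma 6, applied to $2n$ transitions, the vector $(\xi_{\theta,i})_{i\le n}$ takes at most $(2n+1)^V$ values, all in $[-2B,2B]^n$. Each such value $\xi$ satisfies

$$\mathbb E\,e^{\lambda|\sum_i\sigma_i\xi_i|}\le2\prod_i\cosh(\lambda\xi_i)\le2e^{2n\lambda^2B^2},$$

since $\cosh v\le e^{v^2/2}$. Bounding the supremum by the sum gives $\mathbb E\,e^{\lambda D}\le2(2n+1)^Ve^{2n\lambda^2B^2}$. Markov's inequality with $\lambda=\sqrt{s/(2nB^2)}$ finishes the proof. □

*Proof of Lemma 8.* For probability measures write $\|\alpha-\alpha'\|_{\mathrm{TV}}=\sup_H|\alpha(H)-\alpha'(H)|$. Let $P_b$ be the transition kernel of the Markov chain $\{X_t\}$.

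Given $Z_1,\dots,Z_t$, the state $X_{t+q}$ has law $P_b^{q-1}(\cdot|X_{t+1})$. The transition $Z_{t+q}$ is then drawn from $X_{t+q}$ by the same kernel that maps $\nu$ to $\mu$. Applying a kernel does not increase total variation. So the conditional law of $Z_{t+q}$ is within $\|P_b^{q-1}(\cdot|X_{t+1})-\nu\|_{\mathrm{TV}}$ of $\mu$. By Definition 1, the mean of this distance is at most $\beta_{q-1}$.

This holds for every $t$. Hence, if $\mu_n$ denotes the law in the statement, then $\|\mu_{n+1}-\mu_n\otimes\mu\|_{\mathrm{TV}}\le\beta_{q-1}$, and so

$$\|\mu_{n+1}-\mu^{\otimes(n+1)}\|_{\mathrm{TV}}\le\beta_{q-1}+\|\mu_n-\mu^{\otimes n}\|_{\mathrm{TV}}.$$

Since $\mu_1=\mu$, the claim follows by induction. □

### A.2 Proof of Proposition 4

Let $\mathcal X=[0,1]$, and let $\nu$, $\pi_b$ and every $P(\cdot|x,a)$ be uniform. The states are then independent and $C_\nu=1$. Take $\gamma=1/2$, the deterministic reward $r(x,a)=\mathbb I_{\{a=a_L\}}$, and $R_{\max}=\hat R_{\max}=Q_{\max}=1$. Let $\mathcal F=\{0\}$, with ties resolved in favour of the smallest index.

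Every $\pi_K$ always chooses $a_1$. Thus $Q^{\pi_K}=r$ and $Q^*=r+1$, so $\|Q^*-Q^{\pi_K}\|_\infty=1$ on every sample path.

On the other hand, $E_\infty^2=E_1^2=\|r\|_\nu^2=1/L$. Letting $N\to\infty$ and then $K\to\infty$, the claimed bound with coefficient $C$ tends to $4\sqrt{2C/L}$. This is less than $1$ when $C<L/32$. In particular, the bound with $C=C_\nu$ fails for $L\ge33$. □

## References

Antos, A., Cs. Szepesvári, and R. Munos: 2008, 'Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path'. *Machine Learning* **71**, 89–129.

Baraud, Y.: 2016, 'Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class'. *Electronic Journal of Statistics* **10**. arXiv:1411.5571.

Barrera, D. and E. Gobet: 2021, 'Generalization bounds for nonparametric regression with β-mixing samples'. arXiv:2108.00997.

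Bertsekas, D. P. and S. Shreve: 1978, *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Chen, J. and N. Jiang: 2019, 'Information-theoretic considerations in batch reinforcement learning'. In: *ICML*. arXiv:1905.00360.

Duan, Y., C. Jin, and Z. Li: 2021, 'Risk bounds and Rademacher complexity in batch reinforcement learning'. In: *ICML*. arXiv:2103.13883.

Dudley, R. M.: 1987, 'Universal Donsker classes and metric entropy'. *Annals of Probability* **15**, 1306–1326.

Ehm, W., T. Gneiting, A. Jordan, and F. Krüger: 2016, 'Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings'. *Journal of the Royal Statistical Society B* **78**. arXiv:1503.08195.

Farahmand, A.-m., M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor: 2016, 'Regularized policy iteration with nonparametric function spaces'. *Journal of Machine Learning Research* **17**, 1–66.

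Haussler, D.: 1995, 'Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension'. *Journal of Combinatorial Theory A* **69**, 217–232.

Haußmann, M., M. M. Çelikok, and M. Kandemir: 2026, 'Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates'. arXiv:2605.05791.

Jiao, Y., L. Kang, J. Liu, X. Lu, and J. Z. Yang: 2025, 'Deep approximate policy iteration'. *Annals of Statistics* **53**, 802–821.

Karandikar, R. L. and M. Vidyasagar: 2002, 'Rates of uniform convergence of empirical means with mixing processes'. *Statistics & Probability Letters* **58**, 297–307.

Lin, G., R. Miao, and X. Zhang: 2026, 'Finite-sample theory for fitted Q-iteration when actions are functions'. arXiv:2609.36390.

Meir, R.: 2000, 'Nonparametric time series prediction through adaptive model selection'. *Machine Learning* **39**, 5–34.

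Munos, R.: 2003, 'Error bounds for approximate policy iteration'. In: *ICML*. pp. 560–567.

Nobel, A.: 1996, 'Histogram regression estimation using data-dependent partitions'. *Annals of Statistics* **24**, 1084–1105.

Nobel, A. and A. Dembo: 1993, 'A note on uniform laws of averages for dependent processes'. *Statistics & Probability Letters* **17**, 169–172.

Pollard, D.: 1984, *Convergence of Stochastic Processes*. Springer.

Sauer, N.: 1972, 'On the density of families of sets'. *Journal of Combinatorial Theory A* **13**, 145–147.

Scherrer, B., V. Gabillon, M. Ghavamzadeh, and M. Geist: 2012, 'Approximate modified policy iteration'. In: *ICML*. arXiv:1205.3054.

Schervish, M. J.: 1989, 'A general method for comparing probability assessors'. *Annals of Statistics* **17**, 1856–1879.

Vapnik, V. N. and A. Ya. Chervonenkis: 1971, 'On the uniform convergence of relative frequencies of events to their probabilities'. *Theory of Probability and its Applications* **16**, 264–280.

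Yu, B.: 1994, 'Rates of convergence for empirical processes of stationary mixing sequences'. *Annals of Probability* **22**, 94–116.
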